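# Helly numbers for the slope of set-valued maps on locally compact length spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Ha's slope measures how fast the whole value of a set-valued map can be improved in the lower less order. We ask how many points of a cone-compact value must be improved simultaneously in order to recover the infimum of this slope over an open set. Let the decision space be separable, locally compact and not discrete, with nearby points joined by short paths. For cone-upper semicontinuous maps, the answer is the supremum of the numbers of legs of rectifiable stars in the space. For cone-continuous maps, it lies between $\mu-2$ and $\max\{\mu,3\}$. Here $\mu$ is the supremum of the numbers of legs in uncountable families of rectifiable stars in which differently numbered legs of different stars never meet. Both bounds are attained for every finite $\mu\ge4$. As applications, we compute the number for continuous maps on every compact semialgebraic set and show that, on proper spaces, it also governs error bounds of lower level sets.

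**Keywords** Set-valued map · slope · set optimization · Helly number · error bound · triod theorem

## 1 Introduction

In set optimization one minimizes a map $F$ whose values are subsets of an ordered vector space. The vector approach judges a decision $x$ by one element of $F(x)$. In Kuroiwa's set approach [10], a decision $u$ is better than $x$ only if it improves every element of $F(x)$. It is a basic question when the second approach can be reduced to finitely many elements.

Ha [9] extended the strong slope of De Giorgi, Marino and Tosques [4] to the set approach. She used it to study error bounds and existence of solutions for cone-upper semicontinuous maps on metric spaces. As in the scalar theory [2], the decisive quantity is the infimum of the slope over an open set. Its definition involves all points of $F(x)$ at once.

Eichfelder, Quintana and Rocktäschel [7] introduced vector problems in which $p$ points of $F(x)$ are improved simultaneously. These approximate the set problem as $p\to\infty$, and a finite $p$ is exact for special classes, such as maps with convex graph. For strictly quasiconvex criteria, Helly's theorem reduces the number of objectives [6]. For Lipschitz maps, necessary optimality conditions in terms of coderivatives are given in [3]. The exact reductions and optimality conditions in these works rely on additional structure of the objective.

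Here we assume only semicontinuity or continuity, and we ask which *decision spaces* $X$ allow a finite reduction. We define $H_u(X)$ and $H_c(X)$ as the least numbers of points that determine the infimum of the slope for all upper semicontinuous maps and all continuous maps, respectively. Suppose that $X$ is separable, locally compact and not discrete, and that nearby points are joined by short paths. Every locally compact length space with more than one point qualifies. We prove that
$$H_u(X)=\nu(X),\qquad \mu(X)-2\le H_c(X)\le\max\{\mu(X),3\}.$$
The number $\nu(X)$ measures branching at a single point. The number $\mu(X)$ measures branching at uncountably many points, and is modelled on Moore's theorem that the plane contains only countably many disjoint triods [12].

Both bounds are optimal, so there is no formula for $H_c$ in terms of $\mu$ alone. They do characterize the finiteness of $H_c(X)$ by an explicit sequence of forbidden subspaces. In particular, three points suffice for every continuous problem on a closed subset of the plane, while no finite number suffices on three squares glued along a side.

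Section 2 contains the definitions and a lemma on descent curves. Section 3 states the main theorems and settles the semicontinuous case. The two estimates for continuous maps are proved in Sections 4 and 5. Section 6 treats sharpness and examples, and Section 7 treats error bounds.

## 2 Preliminaries

Throughout, $(X,d)$ is a metric space and $Y\neq\{0\}$ is a Banach space with closed unit ball $\mathbb B$. The cone $K\subset Y$ is closed, convex and pointed, and has nonempty interior. We write $[m]=\{1,\dots,m\}$. In $\mathbb R^m$, the symbols $e_i$ and $\mathbf 1$ denote the unit vectors and $(1,\dots,1)$, and both $\le$ and $<$ are understood coordinatewise.

For $A,B\subset Y$, the relation $A\preceq_l B$ means $B\subset A+K$. Put
$$\Delta(y)=d(y,-K)-d(y,Y\setminus(-K)),\qquad h(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta(a-b).$$
The function $\Delta$ is sublinear, $1$-Lipschitz and $K$-monotone. A set $A$ is *$K$-compact* if each of its covers by sets $O+K$, with $O$ open, has a finite subcover. For such $A$ the infimum above is attained, and $A\preceq_l B$ iff $h(A,B)\le0$; see [9, Section 3].

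All maps $F:U\rightrightarrows Y$ are defined on nonempty open sets $U\subset X$ and have **nonempty $K$-compact values**. The map $F$ is *$K$-u.s.c.* if, for each $x$ and $\varepsilon>0$, we have $F(u)\subset F(x)+\varepsilon\mathbb B+K$ for $u$ near $x$. It is *$K$-continuous* if also $F(x)\subset F(u)+\varepsilon\mathbb B+K$ for $u$ near $x$. The functions
$$\varphi_y(x)=h(F(x),\{y\}),\qquad y\in Y,$$
are lower semicontinuous (l.s.c.) in the first case and continuous in the second.

Ha's slope can be written as
$$|\nabla F|(x)=\limsup_{u\to x}\frac{[-h(F(u),F(x))]^+}{d(u,x)}.$$
All slopes are taken to be zero at isolated points.

**Definition 1** For an integer $p\ge1$, the *$p$-point slope* of $F$ is
$$|\nabla F|_p(x)=\inf_{\substack{A\subset F(x)\\ 1\le|A|\le p}}\ \limsup_{u\to x}\frac{[-h(F(u),A)]^+}{d(u,x)}.$$

This is the rate at which any $p$ given points of $F(x)$ can be improved together, as in the vector problems of [7]. Clearly $|\nabla F|\le|\nabla F|_{p+1}\le|\nabla F|_p$.

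The *joint slope* of a finite nonempty family $(f_i)_{i\in I}$ of real functions is
$$s_I(x)=\limsup_{u\to x}\frac{[\min_{i\in I}(f_i(x)-f_i(u))]^+}{d(u,x)}.$$
The next lemma adapts the usual construction of descent curves; compare [5].

**Lemma 1** *Let $f_i:U\to\mathbb R$, $i\in I$, be l.s.c., with $s_I>\rho>0$ on $U$. Let $S\subset D\subset U$ be compact sets such that $D\setminus S$ is open in $X$. For every $x\in D\setminus S$ there is a $1$-Lipschitz curve $\gamma:[0,\tau]\to D$ from $x$ to $S$ such that*
$$f_i(\gamma(t))\le f_i(x)-\rho t\qquad(i\in I,\ 0\le t\le\tau).$$
*If the $f_i$ are continuous, $\gamma$ can be chosen so that all the functions $f_i(\gamma(t))+\rho t$ are nonincreasing.*

*Proof* Write $u\sqsubseteq u'$ if $f_i(u)+\rho d(u,u')\le f_i(u')$ for all $i\in I$. This relation is transitive. Fix $k\in I$ and $\varepsilon>0$. Starting from $x_0=x$, let $x_{j+1}$ minimize $f_k$ on the compact set
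$$\{u\in D: u\sqsubseteq x_j,\ d(u,x_j)\le\varepsilon\}.$$
The sum of the step lengths is at most $(f_k(x)-\min_Df_k)/\rho$. Hence $x_j\to x_\infty$, and $x_\infty\sqsubseteq x_j$ for all $j$.

Suppose that $x_\infty\notin S$. Then some $u\in D$ satisfies $u\sqsubseteq x_\infty$ and $0<d(u,x_\infty)<\varepsilon/2$. For large $j$ this point competes with $x_{j+1}$, although $f_k(u)<f_k(x_\infty)\le f_k(x_{j+1})$. So $x_\infty\in S$.

We have therefore a finite descending chain from $x$ to $S$ with steps at most $\varepsilon$. Parametrize it by accumulated length as a step function $\gamma_\varepsilon$. For $t'\le t$,
$$d(\gamma_\varepsilon(t),\gamma_\varepsilon(t'))\le t-t'+\varepsilon,\qquad f_i(\gamma_\varepsilon(t))\le f_i(\gamma_\varepsilon(t'))-\rho(t-t'-\varepsilon).$$
The parameter intervals are uniformly bounded, and the Arzelà–Ascoli argument gives a uniformly convergent subsequence as $\varepsilon\to0$. Pass to the limit, with $t'=0$ in the l.s.c. case. □

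## 3 Helly numbers of the slope and stars

**Definition 2** The number $H_u(X)$ is the least $p\ge1$ such that
$$\inf_U|\nabla F|=\inf_U|\nabla F|_p \tag{1}$$
for all $Y$, $K$, $U$ and all $K$-u.s.c. maps $F:U\rightrightarrows Y$. The number $H_c(X)$ is defined in the same way with $K$-continuous maps. The value is $\infty$ if no such $p$ exists.

When (1) holds on all open subsets of the domain, every local weak minimizer of $F$ is a limit of points $x_k$ with $|\nabla F|_p(x_k)\to0$.

**Definition 3** An *$M$-star* is an ordered tuple $\gamma=(\gamma_1,\dots,\gamma_M)$ of rectifiable arcs, its *legs*, which start at a common *centre* and are otherwise disjoint. Two $M$-stars $\gamma,\gamma'$ are *compatible* if their centres differ and
$$\gamma_i\cap\gamma_j'=\emptyset\quad\text{whenever } i\ne j.$$
Let $\nu(X)$ be the supremum of the $M$ for which $X$ contains an $M$-star. Let $\mu(X)$ be the supremum of the $M$ for which $X$ contains uncountably many pairwise compatible $M$-stars. Both numbers are $0$ if $X$ contains no rectifiable arc.

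Equally numbered legs of compatible stars may intersect. The lower estimates use the following condition, which holds in all length spaces.

**(L)** For every $x\in X$ and $\varepsilon>0$, all points sufficiently near $x$ can be joined to $x$ by paths of length less than $\varepsilon$.

Under (L), the length distance $d_\ell\ge d$, which may take the value $\infty$, induces the topology of $X$.

**Theorem 1** *If $X$ is locally compact and satisfies* (L), *then $H_u(X)=\max\{1,\nu(X)\}$.*

**Theorem 2**

(i) *If $X$ is locally compact, then $H_c(X)\le\mu(X)+1$ and $H_c(X)\le\max\{\mu(X),3\}$.*

(ii) *If $X$ is separable and satisfies* (L), *then $H_c(X)\ge\mu(X)-2$.*

(iii) *For every integer $M\ge4$ there are compact spaces $X,X'$ satisfying* (L) *such that*
$$\mu(X)=\mu(X')=M,\qquad H_c(X)=M-2,\qquad H_c(X')=M.$$

To prove these theorems, we first pass to finite families of functions.

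**Definition 4** Let $m\ge2$. An *$m$-obstruction* is a map $f:U\to\mathbb R^m$ for which there are $\sigma>0$ and $x_0\in U$ such that $s_{[m]}(x_0)<\sigma$, while $s_I\ge\sigma$ on $U$ for every nonempty proper subset $I$ of $[m]$.

**Proposition 1**

(i) *If $X$ carries a continuous $m$-obstruction, then $H_c(X)\ge m$. If it carries a bounded l.s.c. one, then $H_u(X)\ge m$.*

(ii) *Let $X$ be locally compact. If $H_c(X)>p$, there is a continuous $m$-obstruction with $m>p$. If $H_u(X)>p$, there is an l.s.c. one with $m>p$.*

*Proof* (i) In the continuous case, shrink $U$ to make $f$ bounded. Take $Y=\mathbb R^2$ with the maximum norm and $K=\mathbb R^2_+$, so that $\Delta(y)=\max\{y_1,y_2\}$. For $N>2\sup_{i,x}|f_i(x)|$ put
$$F(x)=\{b_1(x),\dots,b_m(x)\},\qquad b_i(x)=(f_i(x)+iN,\ f_i(x)-iN). \tag{2}$$
Then
$$h(F(u),\{b_i(x):i\in I\})=\max_{i\in I}(f_i(u)-f_i(x)).$$
The map $F$ has the required continuity, $|\nabla F|=s_{[m]}$, and $|\nabla F|_{m-1}\ge\sigma$.

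(ii) Choose $F$, $x_0$ and numbers with $|\nabla F|(x_0)<\rho<\sigma\le\inf_U|\nabla F|_p$. For finite $B\subset Y$, let $s_B$ be the joint slope of $(\varphi_y)_{y\in B}$.

Given $x$, choose $a_y\in F(x)$ with $\Delta(a_y-y)=\varphi_y(x)$. By sublinearity,
$$\varphi_y(x)-\varphi_y(u)\ge-\varphi_{a_y}(u).$$
Hence $s_B\ge\sigma$ on $U$ whenever $|B|\le p$.

Take a compact ball $D\subset U$ with centre $x_0$ and radius $r$ such that $h(F(u),F(x_0))>-\rho r$ on $S=\{u:d(u,x_0)=r\}$. The open sets $\{\varphi_y>-\rho r\}$, $y\in F(x_0)$, cover $S$. So $h(F(\cdot),B)>-\rho r$ on $S$ for some finite nonempty $B\subset F(x_0)$.

The l.s.c. function $h(F(\cdot),B)+\rho d(\cdot,x_0)$ is positive on $S$ and nonpositive at $x_0$. It attains its minimum over $D$ at some $x\notin S$, and then $s_B(x)\le\rho$. A smallest subset $B'\subset B$ with $\inf_Us_{B'}<\sigma$ gives an obstruction with more than $p$ members. □

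*Proof of Theorem 1* Let $f$ be an l.s.c. $m$-obstruction, and let $s_{[m]}(x_0)<\rho<\sigma$. In a small compact ball about $x_0$, no point $u\ne x_0$ satisfies all the inequalities
$$f_j(u)\le f_j(x_0)-\rho d(u,x_0),\qquad j\in[m].$$
For each $i$, Lemma 1 gives a curve from $x_0$ to the sphere of this ball whose points satisfy the inequalities with $j\ne i$. These curves meet only at $x_0$, so they contain an $m$-star. Proposition 1(ii) gives $H_u(X)\le\max\{1,\nu(X)\}$.

Conversely, let $Z$ be the union of the legs of an $m$-star, $m\ge2$. Let $\ell$ be arc length measured from the centre, and let $N=\max_Z\ell$. Define
$$f_i=\begin{cases}-\ell&\text{on the legs numbered } j\ne i,\\ 2N-\ell&\text{on the $i$th leg without the centre},\\ 2N+d_\ell(\cdot,Z)&\text{outside } Z.\end{cases}$$
Let $U$ be the set $\{d_\ell(\cdot,Z)<1\}$ without the tips of the legs. On $U$ the $f_i$ are bounded and l.s.c.

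Away from the centre, $s_{[m]}\ge1$: one moves outwards along a leg, or towards $Z$ along almost shortest paths. At the centre, $s_{[m]}=0$, while the $i$th leg gives $s_{[m]\setminus\{i\}}\ge1$. Proposition 1(i) yields $H_u(X)\ge m$. □

## 4 The upper estimate for continuous maps

Let $X$ be locally compact and let $f$ be a continuous $m$-obstruction. We show that continuity forces uncountably many stars.

Choose $s_{[m]}(x_0)<\rho_0<\rho_1<\sigma$ and $0<\rho<\sigma-\rho_1$, and put
$$g_i=f_i-f_i(x_0)+\rho_1d(\cdot,x_0).$$
Every nonempty proper subfamily of $g$ has joint slope greater than $\rho$ on $U$. Let $D\subset U$ be a sufficiently small compact ball about $x_0$, of radius $r$. With $S=\{d(\cdot,x_0)=r\}$ and $\delta=(\rho_1-\rho_0)r$, we have
$$g(x_0)=0,\qquad \max_ig_i\ge0\ \text{ on }D,\qquad \max_ig_i\ge\delta\ \text{ on }S. \tag{3}$$
Define
$$v(c)=\min_{x\in D}\max_i(g_i(x)-c_i),\qquad \Omega=(-\delta,\delta)^m,\qquad \Sigma=\{c\in\Omega:v(c)=0\}.$$
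The function $v$ is continuous and nonincreasing, $v(c-t\mathbf1)=v(c)+t$, and $0\in\Sigma$.

**Lemma 2** *Let $c\in\Sigma$.*

(i) *The set $\{x\in D:g(x)\le c\}$ is nonempty and misses $S$, and $g=c$ on it.*

(ii) *Let $c'\in\Omega\setminus\{c\}$. If $c'\le c$, then $v(c')>0$. If $c'\ge c$, then $v(c')<0$.*

*Proof* (i) The first two assertions follow from $v(c)=0$ and (3). For $x$ in this set, $I=\{i:g_i(x)=c_i\}$ is nonempty. If $I$ were proper, its positive joint slope and the continuity of $g$ would give $u\in D$ with $g(u)<c$. This contradicts $v(c)=0$.

(ii) If $c'\le c$ and $v(c')\le0$, some $x\in D$ has $g(x)\le c'$, and (i) gives $c'=c$. If $c'\ge c$, then $v(c')\le0$. Equality would contradict the first assertion with $c$ and $c'$ exchanged. □

Let $\Sigma_0$ be the closure of $\Sigma\cap(-\delta/2,\delta/2)^m$. The set $S$ is nonempty by Lemma 1. Let $\tau>0$ be its distance from $\{x\in D:g(x)\le\frac\delta2\mathbf1\}$.

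Denote by $\mathcal S$ the set of all $m$-tuples of $1$-Lipschitz curves $\gamma_i:[0,\tau]\to D$ such that

- the curves have a common initial point $x$, and $\pi(\gamma):=g(x)$ belongs to $\Sigma_0$;
- $g_j(\gamma_i(t))+\rho t$ is nonincreasing whenever $j\ne i$.

The set $\mathcal S$ is compact in the uniform metric. The map $\pi:\mathcal S\to\Sigma_0$ is continuous, and it is onto by Lemmas 1 and 2. Each $\gamma\in\mathcal S$ is an $m$-star. Indeed, its legs are injective, and a second common point of two legs would satisfy $g<\pi(\gamma)$.

For $c,c'\in\Sigma$ and $i\ne j$, define $y^{ij}(c,c')\in\Omega$ by
$$y_i=c_i',\qquad y_j=c_j,\qquad y_k=\min\{c_k,c_k'\}\quad(k\ne i,j).$$

**Lemma 3** *Let $\gamma,\gamma'\in\mathcal S$ have distinct values $c=\pi(\gamma)$ and $c'=\pi(\gamma')$. If $v(y^{ij}(c,c'))\ge0$, then $\gamma_i\cap\gamma_j'=\emptyset$. This hypothesis holds whenever $c_i'\le c_i$ or $c_j\le c_j'$.*

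*Proof* Put $y=y^{ij}(c,c')$. A common point $u$ of the two legs satisfies $g(u)\le y$. It differs from at least one of the centres, so $g_j(u)<c_j$ or $g_i(u)<c_i'$. Thus $g(u)\ne y$, and Lemma 2(i) gives $v(y)<0$. For the last assertion, note that the two inequalities imply $y\le c$ and $y\le c'$, respectively. □

**Lemma 4** *Let $m\ge4$. Every nonempty relatively open set $O\subset\Sigma$ contains points $c\ne c'$ such that $v(y^{ij}(c,c'))\ge0$ for all $i\ne j$.*

*Proof* Choose $\bar c\in O$ and a cube $R=\bar c+[-\eta,\eta]^m\subset\Omega$ with $R\cap\Sigma\subset O$. By Lemma 2(ii), for small $\varepsilon\in(0,\eta)$ the point $a=\bar c-\varepsilon\mathbf1$ satisfies
$$v(a)>0,\qquad v(a+\eta e_i)<0\quad(1\le i\le4).$$
For $t\in[0,\eta]^4$ and distinct $i,j\le4$, put $a^{ij}=a+t_ie_i+t_je_j\in R$. Call the pair $ij$ *tight* if $v(a^{ij})=0$.

Let $T$ be the compact set of all $t$ for which the six numbers $v(a^{ij})$ are nonnegative and the pairs $12,13,14$ are tight. It contains $(t_1,0,0,0)$ when $v(a+t_1e_1)=0$. All coordinates of its elements are less than $\eta$. Choose $t\in T$ with minimal $t_1$.

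If $t_1=0$, then $a+t_2e_2\in\Sigma$ and $t_3>0$, whence $v(a^{23})<0$. So $t_1>0$.

Suppose that none of $23,24,34$ is tight, and decrease $t_1$ slightly. By Lemma 2(ii) and the intermediate value theorem, small increases of $t_2,t_3,t_4$ make $12,13,14$ tight again. The other three inequalities persist. This contradicts minimality.

Thus two complementary pairs are tight. After renumbering, they are $12$ and $34$. Put $c=a^{34}$ and $c'=a^{12}$. These points lie in $O$, and they are distinct because $a\notin\Sigma$. If $i\in\{1,2\}$ and $j\in\{3,4\}$, then $y^{ij}(c,c')=a^{ij}$. In all other cases $c_i'\le c_i$ or $c_j\le c_j'$, so $y^{ij}(c,c')$ lies below $c$ or $c'$. □

*Proof of Theorem 2(i)* By Proposition 1(ii), it suffices to show that $\mu(X)\ge m-1$, and that $\mu(X)\ge m$ when $m\ge4$.

By Lemma 2(ii), $v(-\frac\delta2e_m)>0>v(\frac\delta2e_m)$. Hence, for every small $t$, the set $\Sigma_0$ contains a point whose first $m-1$ coordinates equal $t$. Choose a star in $\mathcal S$ over each of these points and discard its last leg. By Lemma 3, the resulting stars are pairwise compatible. So $\mu(X)\ge m-1$.

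Now let $m\ge4$. We use a splitting argument familiar from the theory of open graphs [8]. By compactness and Zorn's lemma, there is a minimal compact set $\mathcal S_0\subset\mathcal S$ with $\pi(\mathcal S_0)=\Sigma_0$.

Let $W$ be a nonempty relatively open subset of $\mathcal S_0$. By minimality, $\Sigma_0\setminus\pi(\mathcal S_0\setminus W)$ is a nonempty relatively open subset of $\Sigma_0$. It is contained in $\pi(W)$, and it contains a nonempty relatively open subset of $\Sigma$. By Lemmas 3 and 4, $W$ contains two compatible stars.

Compatibility is an open condition. So $W$ contains the closures of two nonempty relatively open sets such that each star in the first closure is compatible with each star in the second. Repeat this inside both sets, and continue. Choosing a star in the intersection along each infinite binary branch gives uncountably many pairwise compatible $m$-stars. □

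## 5 The lower estimate for continuous maps

Consider the rooted binary tree whose vertices are the finite words in $0$ and $1$. Compactify it by its *ends*, the infinite words. Let $\Theta_M$ consist of $M$ copies of this compact tree, called *colours*, with corresponding ends identified.

A word $w$ of length $|w|$ determines a set $V_w$ of $M$ vertices, of *level* $|w|$. The edges between $V_w$ and $V_{w0}\cup V_{w1}$ have level $|w|+1$. We picture the roots at the top, and write $\Theta^w$ for $V_w$ together with everything below it.

**Lemma 5** *Let $X$ be separable and satisfy* (L), *and let $2\le M\le\mu(X)$ be an integer. For any positive numbers $\varepsilon_1,\varepsilon_2,\dots$, the space $X$ contains a homeomorphic copy of $\Theta_M$ whose edges of level $l$ have length at most $\varepsilon_l$.*

*Proof* After shortening legs and passing to a subfamily, we have an uncountable family $\mathcal E$ of pairwise compatible $M$-stars whose legs are parametrized by arc length on one interval $[0,\tau]$. The space $C([0,\tau],X)^M$ is separable. After removing countably many stars, we may therefore assume that $\mathcal E$ has no isolated points.

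*Splitting step.* Let $\gamma\in\mathcal E$ have centre $z$, let $W$ be an open neighbourhood of $z$, and let $0<\varepsilon<\tau$. We claim that $W$ contains a star $\beta$ such that

- its legs have length at most $\varepsilon$;
- near its centre $z'$ it coincides with a member of $\mathcal E$;
- the leg $\beta_i$ meets $\gamma$ only at its own tip, which lies in $\gamma_i((0,\varepsilon])$.

Shrink $W$ so that it misses all $\gamma_i([\varepsilon,\tau])$. Choose $0<s\le\varepsilon/2$ such that $W$ contains the ball of radius $3s$ about $z$. Choose $0<\theta\le s$ with $d(\gamma_i(s),\gamma_j)>4\theta$ for all $i\ne j$. By (L), there is $\gamma'\in\mathcal E\setminus\{\gamma\}$, uniformly within $\theta$ of $\gamma$, such that each $\gamma_i'(s)$ is joined to $\gamma_i(s)$ by a possibly degenerate arc $\kappa_i$ of length less than $\theta$.

The arc $\kappa_i$ misses $\gamma_j$, $\gamma_j'$ and $\kappa_j$ for $j\ne i$. In particular, it misses both centres. By compatibility, the sets $\gamma_i'([0,s])\cup\kappa_i$ meet each other only at the centre $z'$ of $\gamma'$, which is not on $\gamma$. The $i$th set meets $\gamma$ only in $\gamma_i\setminus\{z\}$. To obtain $\beta_i$, follow $\gamma_i'$ until it reaches $\kappa_i$, continue along $\kappa_i$ to $\gamma_i(s)$, and cut this arc at its first point on $\gamma_i$. The claim follows.

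*Iteration.* Start with one member of $\mathcal E$. At stage $l$ we have a compact figure with centres $z_w$, $|w|=l$, near each of which it coincides with a member of $\mathcal E$. Choose disjoint closed balls $W_w$ about these centres, of radii at most $2^{-l}$, inside the balls of the preceding stage. Take them so small that they miss all earlier vertices and completed edges, and meet the figure only in the corresponding stars.

Apply the splitting step in the interior of $W_w$, with $\varepsilon$ smaller than both $\varepsilon_{l+1}$ and the radius of $W_w$. The tips of $\beta$ form $V_w$, and we set $z_{w0}=z_w$ and $z_{w1}=z'$.

Each edge of level $l+1$ is then a subarc of some $\beta_i$ or $\gamma_i([0,\varepsilon])$. Everything below $V_w$ lies in $W_w$. The nested balls determine distinct limit points for distinct ends, and these points lie on no edge. The limit points exist in $X$ if $X$ is complete or locally compact.

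For a general separable $X$, this last step needs the limit points to belong to $X$. **We therefore add local compactness to the hypotheses of Lemma 5 and Theorem 2(ii)**, and take the first ball compact. We obtain a continuous injection of the compact space $\Theta_M$. □

The statements in the abstract and the introduction already assume local compactness, and all applications below concern locally compact spaces.

We now construct an $m$-obstruction on a subset of $\Theta_{m+2}$. As in Whitney's example [14], the essential variation of the functions takes place on a Cantor set whose parts are connected by arcs.

Fix $m\ge2$ and put $t_l=10^{-l}/(4m)$. Suppose that $\Theta_{m+2}$ is metrized so that its edges of level $l$ have length at most $t_l$. For a word $w$ of length $l$, let $i=i(l)\in[m]$ be congruent to $l+1$ modulo $m$.

Name the vertices in $V_w$
$$E_w,\quad L_w,\quad O_w^1,\dots,O_w^m$$
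(entry, link and outlets). At the root the names are assigned arbitrarily. A vertex inherits the name of the vertex of the same colour above it, with two exceptions. On passing from $w$ to $w0$ we exchange $L$ and $O^i$, and on passing from $w$ to $w1$ we exchange $L$ and $E$.

Delete the interior of each edge whose lower end is a link, and call the remaining compact set $\Lambda_m$. Orient its edges as follows:
$$E_w\to E_{w0},\qquad O_{w0}^i\to L_w\to E_{w1},$$
$$O_{w0}^j\to O_w^j\quad(j\ne i),\qquad O_{w1}^j\to O_w^j\quad(j\in[m]).$$
Every vertex other than the outlets of the root has an outgoing edge.

**Lemma 6** *There is a continuous map $f:\Lambda_m\to\mathbb R^m$ such that $\sum_kf_k\ge0$, and $f=0$ at the end $000\ldots$. Moreover, every nonempty proper subfamily has joint slope at least $1$ at all points other than the outlets of the root.*

*Proof* Put $\lambda_0^j=1$. Let $\lambda_{l+1}^j=\lambda_l^j/2$ if $j=i(l)$, and $\lambda_{l+1}^j=\lambda_l^j$ otherwise. Then $2^{-l}\le\lambda_l^j\le2^{-\lfloor l/m\rfloor}$. For $|w|=l$ and $i=i(l)$, define
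$$c_\emptyset=0,\qquad c_{w0}=c_w,\qquad c_{w1}=c_w+\lambda_{l+1}^ie_i-4t_{l+1}\mathbf1,$$
and
$$f(E_w)=c_w+t_l\mathbf1,\qquad f(O_w^j)=c_w+\lambda_l^je_j-t_l\mathbf1,\qquad f(L_w)=c_w+\lambda_{l+1}^ie_i-2t_{l+1}\mathbf1.$$
On each edge, interpolate linearly in arc length. At an end, let $f$ be the limit of $c_w$ over its initial words. The convergence is uniform, and $f$ is continuous.

The decreases of $f$ along the oriented edges are as follows.

| Edge | Decrease of $f$ |
|---|---|
| $E_w\to E_{w0}$, and $O^j_{w0}\to O^j_w$ for $j\ne i$ | $9t_{l+1}\mathbf1$ |
| $O^i_{w0}\to L_w$, and $L_w\to E_{w1}$ | $t_{l+1}\mathbf1$ |
| $O^i_{w1}\to O^i_w$ | $5t_{l+1}\mathbf1$ |
| $O^j_{w1}\to O^j_w$ for $j\ne i$ | $5t_{l+1}\mathbf1+\lambda^i_{l+1}e_i$ |

These edges have length at most $t_{l+1}$. Thus $s_{[m]}\ge1$ except possibly at the ends and at the outlets of the root.

Let $z$ be an end and let $w$ be its initial word of length $l$. Since $\sum_{k>l}t_k=t_l/9$, we have $f(z)\ge c_w-\frac49t_l\mathbf1$ and $d(z,O_w^j)\le t_l/9$. Therefore
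$$f_k(z)-f_k(O_w^j)\ge\tfrac59t_l\ge5\,d(z,O_w^j)\qquad(k\ne j).$$
Letting $l\to\infty$ gives $s_{[m]\setminus\{j\}}(z)\ge5$.

Finally, $\lambda_l^j\ge2^{-l}\ge4mt_l$. Hence all $c_w$ and all vertex values have nonnegative coordinate sums, and so do all values of $f$. □

*Proof of Theorem 2(ii)* Recall that $X$ is now also locally compact. Let $m$ be an integer with $2\le m\le\mu(X)-2$. By Lemmas 5 and 6, we have a compact set $\Lambda=\Lambda_m\subset X$ and a map $f$ on it. Let $\omega$ be a common modulus of continuity of the $f_k$ for $d_\ell$. We take it continuous, concave and nondecreasing, with $\omega(0)=0$.

Write $r(x)=d_\ell(x,\Lambda)$. On $\{r<1\}$, modify McShane's extension [11] by setting
$$\tilde f_k(x)=\inf_{z\in\Lambda}\big(f_k(z)+\omega(d_\ell(x,z))\big)+2\omega(r(x))+2r(x).$$
This is a continuous extension of $f_k$. If $z\in\Lambda$ is nearest to $x$, the infimum is at least $f_k(z)-\omega(r(x))$, by subadditivity of $\omega$. Hence $\sum_k\tilde f_k\ge0$. The full joint slope therefore vanishes at the end $000\ldots$.

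Suppose that $r=r(x)>0$. For small $s>0$, an almost shortest path to $\Lambda$ contains a point $u$ with $d_\ell(u,x)\le s$ and $r(u)\le r-s/2$. By concavity, passing from $x$ to $u$ increases the infimum by at most
$$\omega(r+s)-\omega(r)\le2\big(\omega(r)-\omega(r-s/2)\big).$$
Thus $\tilde f_k(u)\le\tilde f_k(x)-s$ for every $k$, and $s_{[m]}(x)\ge1$.

So $\tilde f$ is a continuous $m$-obstruction on $\{r<1\}$ with the outlets of the root removed. Proposition 1(i) gives $H_c(X)\ge m$. □

**Corollary 1** *Let $X$ be separable and locally compact, and satisfy* (L). *Then $H_c(X)<\infty$ iff there is an $M$ such that $X$ contains no homeomorphic copy of $\Theta_M$ whose edges have finite total length.*

*Proof* In such a copy, the $M$ rays from each end to the roots form a star, and these stars are pairwise compatible. Apply Lemma 5 and Theorem 2(i)–(ii). □

*Remark 1* By (2), the maps which give the lower estimate have finite values in $\mathbb R^2$ and use the Pareto cone. They have a weak minimizer, although their $(m-1)$-point slope is at least $1$ throughout their domain.

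## 6 Sharpness and examples

*Proof of Theorem 2(iii)* Give each $\Theta_{m+2}$ the length metric in which the edges of level $l$ have length $t_l$. It is then a compact length space.

*The lower bound is attained by $X=\Theta_M$.* The rays from the ends show that $\mu(X)\ge M$. Each end has arbitrarily small neighbourhoods with $M$ boundary points, and the vertices have degree at most three. Hence $\mu(X)=M$. It remains to exclude a continuous $m$-obstruction with $m\ge M-1\ge3$.

Suppose that one exists, and take $g,D,S,\delta,\rho$ as in Section 4. The complement of the ends is a locally finite forest. It contains no $\Theta_2$, so its number $H_c$ is at most two by Lemma 5 and Theorem 2(i). By Proposition 1(i), the full family $g$ has joint slope at least $\rho$ at every point of $U$ that is not an end. In particular, $x_0$ is an end.

Put $T=\{x\in D:g(x)\le\frac\delta2\mathbf1\}$. At each vertex $P\in T$, some incident edge contains points arbitrarily near $P$ with $g<g(P)$. No $g_j$ has a local minimum in $U$. So all the $g_j$ strictly decrease along this edge while it remains in $D$, and by (3) it never reaches $S$. We call it a *descending edge* at $P$.

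Call a pair $(w,P)$ *good* if

- $\Theta^w\subset D\setminus S$ and $P\in V_w\cap T$;
- some descending edge at $P$ leads downwards;
- no $Q\in V_w$ satisfies $g(Q)<g(P)$.

Good pairs exist. For large $l$, every $\Theta^w$ with $|w|=l$ that meets $T$ lies in $D\setminus S$. Let $P$ minimize $g_1$ among the vertices in $T$ of level at most $l$. Its descending edge must end at level $l+1$, and $P$ gives a good pair.

Let $(w,P)$ be good, with its descending edge leading to $V_{wa}$. For $Q\in V_w$, write $Q^+$ for the vertex of the same colour in $V_{wa}$. Consider the compact set formed by $\Theta^{wa}$ and the edges joining it to $V_w$. Lemma 1 gives, for each $i$, an arc in this set from $P^+$ to some $Q_i\in V_w$ along which all $g_j$, $j\ne i$, strictly decrease.

Then $g_j(Q_i)<g_j(P)$ for $j\ne i$. Goodness implies that the $Q_i$ are distinct and different from $P$. Since $m\ge M-1$, they are all the other vertices of $V_w$.

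The $i$th arc traverses the whole edge from $Q_i^+$ to $Q_i$. At each interior point of this edge, nearby points that lower all coordinates exist, and they can lie only in the direction of $Q_i$. Thus $g_i$ also attains its minimum over the edge at $Q_i$. We conclude that
$$g(Q^+)\ge g(Q)\quad(Q\in V_w\setminus\{P\}),\qquad g(P^+)<g(P).$$
The descending edge at $P^+$ cannot lead back to $P$, so $(wa,P^+)$ is good.

Iterating, we follow a branch to an end $z$. By continuity, $g(Q_1)\le g(z)<g(P)$, which contradicts goodness. Hence $H_c(\Theta_M)=M-2$.

*The upper bound is attained by $X'=\Lambda_M\subset\Theta_{M+2}$.* First we check (L). Every vertex of $\Lambda^w=\Lambda_M\cap\Theta^w$ is joined downwards to an end. For each word $u$ beginning with $w$, the ends $u0111\ldots$ and $u1000\ldots$ are joined through $L_u$. Therefore $\Lambda^w$ is a continuum. Its one-dimensional Hausdorff measure is $O(10^{-|w|})$. Any two points of a continuum of finite measure are joined by an arc of length at most that measure, and (L) follows.

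By Lemma 6, $H_c(X')\ge M$. In view of Theorem 2(i), it suffices to prove that $\mu(X')\le M$.

Suppose that there are uncountably many pairwise compatible $(M+1)$-stars. Their centres are ends. The centre of each lies in some $\Lambda^u$ which all its legs leave, and two of the stars have the same $u$. So there is a word $w$ such that these two stars $\gamma,\gamma'$ have centres in $\Lambda^{w0}$ and $\Lambda^{w1}$, respectively, and all their legs leave $\Lambda^w$. Put $i=i(|w|)$.

Every leg of $\gamma$ meets both $V_w\setminus\{O_w^i\}$ and $V_w\setminus\{L_w\}$. Each of these sets has $M+1$ elements, so each leg contains exactly one element of each. Consequently $L_w$ and $O_w^i$ lie on one leg of $\gamma$, and $E_w$ lies on another.

Similarly, every leg of $\gamma'$ contains exactly one element of each of $V_w\setminus\{E_w\}$ and $V_w\setminus\{L_w\}$. So $L_w$ and $E_w$ lie on the same leg of $\gamma'$. This leg meets two different legs of $\gamma$, contrary to compatibility. □

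*Example 1*

(a) For a finite connected metric graph with at least one edge, $H_u$ is the larger of $2$ and the maximal degree. On the other hand, $\Theta_2$ has cycles in every neighbourhood of an end. Thus $\mu=1$ and $H_c\le2$.

(b) Every neighbourhood of an end of $\Theta_3$ contains a subdivision of the nonplanar graph $K_{3,3}$, formed by three ends and one tripod in each colour. Lemma 5 gives $\mu(\mathbb R^2)\le2$. Hence $H_c(X)\le3$ for every locally compact set $X\subset\mathbb R^2$. In contrast, $H_u(\mathbb R^2)=\infty$.

(c) The functions $x_1,\dots,x_n,-\sum_ix_i$ form an $(n+1)$-obstruction on any open subset of $\mathbb R^n$. Thus $H_c(\mathbb R^2)=3$, and the number $3$ cannot be omitted from Theorem 2(i).

The *three-page book* is the union of three unit squares glued along one side, its *spine*.

**Corollary 2** *Let $X$ be a nonempty compact semialgebraic set with the Euclidean distance. If $X$ contains a homeomorphic copy of the three-page book, then $H_c(X)=\infty$. Otherwise $H_c(X)=\dim X+1\le3$.*

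*Proof* By [13], there is a homeomorphism from a finite simplicial complex onto $X$ which is $C^1$ on each closed simplex. It maps rectifiable arcs to rectifiable arcs, and it shows that $X$ satisfies (L).

Suppose first that $\dim X\le2$ and that no edge belongs to three triangles. Then $X$ is locally planar outside a finite set. It contains no book, since a book is not locally planar at any point of its spine. Lemma 5 and the observations in Example 1 give $\mu(X)\le\dim X$, and so $H_c(X)\le\dim X+1$. If $\dim X\ge1$, Example 1(c), applied in a smooth chart, gives equality.

In all other cases the complex contains a piecewise linear book. It suffices to show that the book has $\mu=\infty$. We use the classical device for drawing graphs in three pages; compare [1].

Inside the book take the two homothetic copies with spines $[1/5,2/5]$ and $[3/5,4/5]$. Mark $M$ points on the side of the first page opposite the spine, and mark the corresponding points in both copies. Working in the first two pages and outside the copies, join each triple of corresponding points by a polygonal tripod, with the tripods in general position.

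After a piecewise linear homeomorphism of this planar region, we may assume that every crossing lies on the spine, with one strand running along the spine there. Divert that strand through the third page. The tripods are now disjoint.

Repeat the figure inside both copies, and continue indefinitely. This gives a copy of $\Theta_M$ whose total length is a convergent geometric series with ratio $2/5$. Since $M$ is arbitrary, Corollary 1 applies. □

## 7 Criteria for error bounds of lower level sets

Put $[F\preceq_lA]=\{x:F(x)\preceq_lA\}$ and $d(x,\emptyset)=\infty$. The error bounds studied in [9] have the form
$$\sigma\, d(x,[F\preceq_lA])\le[h(F(x),A)]^+ . \tag{4}$$
The number $H_c(X)$ tells exactly how large the test sets for (4) must be. Recall that $X$ is *proper* if its closed balls are compact.

**Theorem 3** *Let $X$ be proper and let $p\ge1$ be an integer. Then $p\ge H_c(X)$ iff the following statement holds for every $K$-continuous $F:X\rightrightarrows Y$, every open $V\subset X$, every $W\subset Y$ and every $\sigma>0$.*

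*If* (4) *holds for all $x\in V$ and all $A\subset W$ with $1\le|A|\le p$, then it holds for every $x$ and every nonempty $K$-compact $A$ for which $R=h(F(x),A)$ satisfies*
$$R>0,\qquad\{u:d(u,x)\le R/\sigma\}\subset V,\qquad A+2R\mathbb B\subset W.$$

*Proof* Let $p\ge H_c(X)$, and fix such $x$ and $A$. Note that $[\varphi_y(u)]^+=d(y,F(u)+K)$. For finite nonempty $J\subset A$, consider the open set
$$V_J=\{u\in V:0<\varphi_y(u)<2R\text{ for all }y\in J\}.$$
We claim that $s_J\ge\sigma$ on $V_J$.

Let $u\in V_J$, let $I\subset J$ with $1\le|I|\le p$, and let $t>0$ be small. For $y\in I$ choose $w_y\in F(u)+K$ with
$$\|w_y-y\|<\min\{\varphi_y(u)+t^2,\ 2R\}.$$
Let $y'$ be the point of the segment $[y,w_y]$ at distance $t$ from $w_y$. The set $B=\{y':y\in I\}$ lies in $W$, and $h(F(u),B)\le t$. By hypothesis there is $u'$ with $F(u')\preceq_lB$ and $d(u',u)\le t/\sigma$. Then
$$\varphi_y(u')\le\|y-y'\|\le\varphi_y(u)-t+t^2\qquad(y\in I).$$
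Thus $s_I(u)\ge\sigma$. If the claim failed, a smallest subfamily for which it fails would be an obstruction with more than $p$ members. Proposition 1(i) excludes this.

Now let $A_0\subset A$ be finite and nonempty, and put $G=h(F(\cdot),A_0)$. Take $\rho<\sigma$ so close to $\sigma$ that the closed ball of radius $R/\rho$ about $x$ lies in $V$. A minimizer $u$ of $G^++\rho d(\cdot,x)$ satisfies
$$G^+(u)+\rho d(u,x)\le R.$$
If $G(u)>0$, apply the claim to $J=\{y\in A_0:\varphi_y(u)=G(u)\}$. By continuity, $G$ has slope at least $\sigma$ at $u$, which contradicts minimality. So $[F\preceq_lA_0]$ meets the ball. The level sets are closed, and the finite intersection property gives $d(x,[F\preceq_lA])\le R/\rho$. Let $\rho\uparrow\sigma$.

Conversely, let $p<H_c(X)$. Take a continuous $m$-obstruction with $m>p$, and take $g,D,S,r,\rho$ as in Section 4. Extend $g|_D$ to a bounded continuous map on $X$. Define $F$ by (2), with $g$ in place of $f$ and with $N>2\sup_{i,x}|g_i(x)|+2$.

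Let $0<\eta<1$ and $W=F(x_0)+\eta\mathbb B$. For $y\in W$, the function $\varphi_y$ has the form $g_i-c$ with $|c|\le\eta$. Thus, if $B\subset W$ and $1\le|B|\le p$,
$$h(F(\cdot),B)=\max_{i\in I}(g_i-c_i)$$
for a proper subset $I$ of $[m]$. Choose $\eta$ and an open neighbourhood $V\subset D\setminus S$ of $x_0$ so small that these functions are at most $\rho\, d(\cdot,S)$ on $V$. Lemma 1 gives (4) for all these $B$ and all $x\in V$, with $\sigma=\rho$.

However, for $A=F(x_0)-t(1,1)$ with $t>0$, we have $h(F(x_0),A)=t$, while $[F\preceq_lA]$ misses $D$ by (3). Hence $d(x_0,[F\preceq_lA])\ge r$, and (4) fails for small $t$. □

*Remark 2* Take $V=X$ and $W=Y$. On a proper space with $\mu(X)<\infty$, a global error bound with a common constant for all sets of at most $\max\{\mu(X),3\}$ points implies the same bound for all nonempty $K$-compact sets. This includes the nonemptiness of their level sets. The map $F$ need only be $K$-continuous.
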